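# A Strongly Convergent Viscosity Projection Algorithm for Solving Cohypomonotone Variational Inequality Problems in the Full Range ρL < 1

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable variational inequalities in a real Hilbert space whose operator is $L$-Lipschitz and, after adding the normal cone, $\rho$-cohypomonotone with $\rho L<1$. Monotone problems are the case $\rho=0$. We give a projection method that converges strongly to the solution selected by a given contraction. It uses neither $L$ nor $\rho$, and needs only an initial stepsize $\zeta_0\ge 1/L$, which one difference quotient provides. With $\kappa=(1-\rho L)^{-1}$, it reaches residual $\varepsilon$ after $O(\kappa(1+LR/\varepsilon+\ln(L\zeta_0)))$ evaluations and projections. Here $R$ is an explicit radius, equal to the initial distance to the solution set when the contraction is constantly equal to the starting point. The best earlier bound known to us in this range has leading term $\kappa^2LR/\varepsilon$ times a logarithm. We also prove that, in infinite dimension and for $\varepsilon\le LR/44$, every deterministic method needs $\Omega(\kappa LR/\varepsilon)$ evaluations, and that no uniform rate exists when $\rho L=1$.

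**Keywords:** projection methods; strong convergence; viscosity method; cohypomonotone mapping; oracle complexity; variational inequalities

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $F:\mathcal C\to\mathbb H$. We study the variational inequality problem [1]

$$\text{Find } u^*\in\mathcal C \text{ such that } \langle F(u^*),y-u^*\rangle\ge0,\quad\forall y\in\mathcal C. \tag{1}$$

Write $M=F+N_{\mathcal C}$, where $N_{\mathcal C}$ is the normal cone, so that (1) reads $0\in M(u^*)$. The accuracy of a point $x\in\mathcal C$ is measured by

$$\operatorname{res}(x)=\operatorname{dist}(0,M(x)),$$

which is an upper bound for the natural residual $\|x-P_{\mathcal C}[x-F(x)]\|$. We work under the following conditions.

**(b1)** The solution set $S$ of (1) is nonempty.

**(b2)** $M$ is $\rho$-cohypomonotone [2,3] for some $\rho\ge0$, that is,

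$$\langle a-b,x-y\rangle\ge-\rho\|a-b\|^2,\quad\forall x,y\in\mathcal C,\ a\in M(x),\ b\in M(y).$$

**(b3)** $F$ is $L$-Lipschitz continuous on $\mathcal C$, where $L>0$ and $\rho L<1$.

We put $\kappa=(1-\rho L)^{-1}$. A monotone $F$ satisfies (b2) with $\rho=0$, and then $\kappa=1$.

The standard projection methods for monotone problems are the extragradient method of Korpelevich [4] and the subgradient extragradient method of Censor et al. [5]. Building on Yang et al. [6] and on Moudafi's viscosity method [7], Wairojjana et al. [8] studied the scheme

$$\begin{cases}v_n=P_{\mathcal C}[u_n-\zeta_nF(u_n)],\\ z_n=P_{\mathbb H_n}[u_n-\zeta_nF(v_n)],\\ u_{n+1}=\beta_nf(u_n)+(1-\beta_n)z_n,\end{cases} \tag{2}$$

where $\mathbb H_n=\{z:\langle u_n-\zeta_nF(u_n)-v_n,z-v_n\rangle\le0\}$, $f$ is a contraction, $\beta_n\to0$ and $\sum\beta_n=\infty$. The stepsizes are computed without $L$. Their Theorem 1 gives strong convergence to the point $u^*=P_S(f(u^*))$ when $F$ is monotone and Lipschitz. It gives no rate, and (2) can diverge under (b1)–(b3), as Example 1 shows.

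Fast rates have come from Halpern's anchoring [9]. For monotone problems, Diakonikolas [10] obtained a parameter-free method of complexity $O(LR/\varepsilon)$ up to a logarithm, where $R$ is the initial distance to $S$. Yoon and Ryu [11] removed the logarithm for $\mathcal C=\mathbb H$, and Boţ and Chenchene [12] combined fast residual decay with strong convergence. Recent adaptive methods for monotone problems include [13,14].

Under (b2), Lee and Kim [15] and, with constraints, Cai et al. [16] obtained complexity $O(1/\varepsilon)$ for $\rho L<1/2$. The closest result to ours is due to Alacaoglu et al. [17], who reached $\rho L<1$. Their method needs $L$ and a stepsize $\eta\in(\rho,1/L)$. It makes $O(R/((\eta-\rho)\varepsilon))$ outer steps, each costing $(1-\eta L)^{-1}$ times a logarithm. The best $\eta$ therefore gives $\kappa^2LR/\varepsilon$ times a logarithm. Pethick et al. [18] avoided the logarithm in the same range under the more general weak Minty condition, but with complexity of order $\varepsilon^{-2}$.

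In this article we replace the first two lines of (2) by an adaptive inner cycle and obtain the following results.

- The conclusion of [8, Theorem 1] holds for the new method under (b1)–(b3). Neither $L$ nor $\rho$ is an input, $F$ is evaluated only on $\mathcal C$, and the condition $\beta_n\to0$ is dropped (Theorem 1(i)).
- The leading term of the complexity is $\kappa LR/\varepsilon$. This saves a factor $\kappa$ and the logarithm over [17] (Theorem 1(ii)).
- For deterministic methods in infinite dimension, this leading term and the range $\rho L<1$ are both best possible (Theorem 2).

The saving comes from one observation. Together, (b2) and (b3) make the equation $w\in x+sM(x)$ stable with constant $\sqrt\kappa$. We can then solve it to fixed relative accuracy in $O(\sqrt\kappa)$ steps, even when $s$ exceeds $1/L$ by a relative amount of order $\kappa^{-1/2}$. The faster inner solver and the longer outer step each save a factor $\sqrt\kappa$.

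Several tools are borrowed. The inner weights are those of Park and Ryu [19] for contractions. We apply them to slightly expansive maps, for which Halpern iterations were studied in [20]. The outer potential function follows [10,11,15]. Relative error tests go back to Solodov and Svaiter [21]; see [22] for anchored extra-proximal methods. The lower bound follows the polynomial approach of Nemirovsky [23], with a complex spectral set as in [24].

Section 2 collects preliminary facts. Section 3 presents the algorithm and the main theorem. Section 4 contains the lower bound and two examples.

## 2. Background

We denote by $P_{\mathcal C}$ the metric projection onto $\mathcal C$.

**Lemma 1** ([25])**.** *Let $x,y\in\mathbb H$ and $\theta\in\mathbb R$. Then:*

(i) $\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2$.

(ii) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

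(iii) *$y=P_{\mathcal C}(x)$ if and only if $y\in\mathcal C$ and $x-y\in N_{\mathcal C}(y)$.*

**Lemma 2** ([25])**.** *Let $B:\mathbb H\to\mathbb H$ be continuous and monotone. Then $I+rB$ is surjective for every $r\ge0$, and the zero set of $B$ is closed and convex. If $y_k\rightharpoonup y$ and $B(y_k)\to0$, then $B(y)=0$.*

**Lemma 3** ([26])**.** *Let $\chi_n\ge0$ satisfy $\chi_{n+1}\le(1-\alpha_n)\chi_n+\alpha_n\delta_n+\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\delta_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $\chi_n\to0$.*

**Lemma 4.** *Assume* (b2) *and* (b3)*. For $a\in M(x)$, $b\in M(y)$ and every $s>0$,*

$$\max\{\|x-y\|,\ s\|a-b\|\}\le\sqrt\kappa\,\|(x+sa)-(y+sb)\|.$$

**Proof.** Since $N_{\mathcal C}$ is monotone and $F$ is Lipschitz, $\langle a-b,x-y\rangle\ge-L\|x-y\|^2$. Combining this with (b2),

$$-\langle a-b,x-y\rangle\le\min\{L\|x-y\|^2,\rho\|a-b\|^2\}\le\sqrt{\rho L}\,\|x-y\|\|a-b\|.$$

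With $X=\|x-y\|$ and $Y=s\|a-b\|$, we obtain

$$\|(x+sa)-(y+sb)\|^2\ge X^2-2\sqrt{\rho L}\,XY+Y^2\ge(1-\rho L)\max\{X^2,Y^2\}.\qquad\square$$

**Lemma 5.** *Assume* (b2) *and* (b3)*. Then:*

(i) *For $s\ge1/L$ and $w\in\mathbb H$, there are $x^\circ\in\mathcal C$ and $b\in M(x^\circ)$ with $x^\circ+sb=w$.*

(ii) *$S$ is closed and convex. If $a_k\in M(v_k)$, $v_k\rightharpoonup v$ and $a_k\to0$, then $v\in S$.*

**Proof.** Fix $\eta\in(\rho,1/L)$. For $y\in\mathbb H$, the map $x\mapsto P_{\mathcal C}[y-\eta F(x)]$ is a contraction of $\mathcal C$. Its fixed point gives a decomposition $y=x+\eta B(y)$ with $B(y)\in M(x)$. By Lemma 4, this decomposition is unique and $B$ is Lipschitz. By (b2), $B$ is monotone. Its zero set is $S$.

For (i), Lemma 2 gives $y$ with $y+(s-\eta)B(y)=w$. Take $b=B(y)$ and $x^\circ=y-\eta b$. For (ii), apply Lemma 2 and use $B(v_k+\eta a_k)=a_k$. $\square$

## 3. Algorithm and Corresponding Convergence and Complexity Theorem

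The method maintains a stepsize $\zeta>0$ and an integer $m\ge1$. Their current values determine

$$\gamma=\frac\zeta m,\qquad s=\zeta+\gamma,\qquad q=\Big(1+\frac1m\Big)^2.$$

A *sweep* for $w\in\mathbb H$, started at $x_0\in\mathcal C$, is the following computation. Put $G(x)=P_{\mathcal C}[w-sF(x)]$ and $\varphi_0=1$. Compute

$$\varphi_j=1+\frac{\varphi_{j-1}}{q^2},\qquad x_j=\frac1{\varphi_j}x_0+\Big(1-\frac1{\varphi_j}\Big)G(x_{j-1}),\qquad j=1,\dots,m,$$

and then $x_{m+1}=G(x_m)$. The sweep returns

$$v=x_{m+1},\qquad e=s\,(F(v)-F(x_m)),\qquad a=\frac{w+e-v}{s}.$$

By Lemma 1(iii),

$$a\in M(v),\qquad v+sa=w+e. \tag{3}$$

The sweep is called *regular* if

$$\zeta\|F(x_j)-F(x_{j-1})\|\le\Big(1+\frac1m\Big)\|x_j-x_{j-1}\|,\qquad j=1,\dots,m+1. \tag{4}$$

---

**Algorithm 1** An Adaptive Viscosity Method for Cohypomonotone Variational Inequality Problems

**Step 0:** Choose $u_0\in\mathbb H$, $\zeta_0>0$, a contraction $f:\mathbb H\to\mathbb H$, and $\beta_n\in[0,1]$ with $\sum\beta_n=\infty$. Set $\zeta=\zeta_0$, $m=1$, $T_{-1}=0$ and $n=0$.

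**Step 1:** Start cycle $n$ by setting
$$c_n=\beta_nf(u_n)+(1-\beta_n)u_n,\qquad (v,a,t)=(c_n,0,0).$$

**Step 2:** Make a *trial* with the current $\zeta$ and $m$. Compute
$$\alpha=\frac{\gamma}{t+\gamma},\qquad\tilde a=(1-\alpha)a,\qquad w=\alpha c_n+(1-\alpha)v+\zeta\tilde a.$$
Run a sweep for $w$ from $P_{\mathcal C}[w-s\tilde a]$. Run a second sweep for $w$ from the point returned by the first, and call its result $(v^+,e^+,a^+)$.

**Step 3:**
- If (4) fails in either sweep, take a pair $x,y$ for which it fails, set $\zeta:=\|x-y\|/\|F(x)-F(y)\|$, and go to **Step 2**.
- Otherwise, if $\|e^+\|>\frac\gamma4\|a^+-\tilde a\|$, set $m:=2m$ and go to **Step 2**.
- Otherwise, accept the trial and set $(v,a,t):=(v^+,a^+,t+\gamma)$.

**Step 4:** If $t<2T_{n-1}$, go to **Step 2**. Otherwise put
$$T_n=t,\qquad\bar v_{n+1}=v,\qquad u_{n+1}=v+\zeta a,$$
increase $n$ by one and go to **Step 1**.

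---

**Remark 1.** *The analysis assumes $\zeta_0\ge1/L$. This requires no knowledge of $L$, because $\zeta_0=\|x-y\|/\|F(x)-F(y)\|$ qualifies for any $x,y\in\mathcal C$ with $F(x)\ne F(y)$. For monotone $F$, including constant $F$, every $\zeta_0>0$ is allowed (Corollary 1).*

In Lemmas 6–8 we assume (b1)–(b3) and $\zeta_0\ge1/L$. Each update of $\zeta$ decreases it and leaves it at least $1/L$. Hence $\zeta$ and $\gamma$ never increase, and at all times

$$\rho<1/L\le\zeta\le\zeta_0. \tag{5}$$

The map $G$ need not be nonexpansive. The next lemma uses the Lipschitz estimate for $G$ only on the pairs tested in (4).

**Lemma 6.** *Let $m\ge1000\sqrt\kappa$, and let $x^\circ$ be as in Lemma 5(i). A regular sweep for $w$ started at $x_0$ satisfies*

$$\|e\|\le\frac{11}{m}\|x_0-x^\circ\|,\qquad\|v-x^\circ\|\le\frac{11\sqrt\kappa}{m}\|x_0-x^\circ\|.$$

**Proof.** Put $X_j=x_j-x_0$ and $Y_j=G(x_j)-x_0$. We first show by induction that

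$$\varphi_j\|Y_j-X_j\|^2+q^2\|X_j\|^2\le\|Y_j\|^2,\qquad j=0,\dots,m. \tag{6}$$

For $j=0$ this is an equality. Let $j\ge1$ and $\theta=1-1/\varphi_j$. Then $X_j=\theta Y_{j-1}$ and $q^2\varphi_j\theta=\varphi_{j-1}$. By (4), $\|Y_j-Y_{j-1}\|\le q\|X_j-X_{j-1}\|$. Lemma 1(i) and the induction hypothesis give

$$\begin{aligned}\varphi_j\|Y_j-Y_{j-1}\|^2&\le q^2\varphi_j\|\theta Y_{j-1}-X_{j-1}\|^2\\&=\varphi_{j-1}\|Y_{j-1}-X_{j-1}\|^2+q^2\|X_{j-1}\|^2-q^2\theta\|Y_{j-1}\|^2\\&\le(1-q^2\theta)\|Y_{j-1}\|^2.\end{aligned}$$

Using Lemma 1(i) again,

$$\varphi_j\|Y_j-X_j\|^2=\theta\varphi_j\|Y_j-Y_{j-1}\|^2+\|Y_j\|^2-\theta\|Y_{j-1}\|^2\le\|Y_j\|^2-q^2\theta^2\|Y_{j-1}\|^2.$$

This is (6).

Let $r=\|v-x_m\|=\|Y_m-X_m\|$. Since $q\ge1$, (6) yields $\varphi_mr^2\le\|Y_m\|^2-\|X_m\|^2\le2r\|Y_m\|$. Thus $\varphi_mr\le2\|v-x_0\|$. The last inequality in (4) gives $\|e\|\le qr$, while (3) and Lemma 4 give $\|v-x^\circ\|\le\sqrt\kappa\|e\|$. Therefore

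$$\frac{\varphi_m}{q}\|e\|\le2\|x_0-x^\circ\|+2\sqrt\kappa\,\|e\|. \tag{7}$$

Finally,

$$\varphi_m=\sum_{i=0}^mq^{-2i}\ge\sum_{i=0}^m\exp(-4i/m)\ge\frac m4\,(1-\exp(-4)).$$

As $q\le1.003$, we have $\varphi_m/q\ge m/5$. Also $2\sqrt\kappa\le m/500$. The bound on $\|e\|$ now follows from (7), and it implies the bound on $\|v-x^\circ\|$. $\square$

**Lemma 7.** *Put $\bar m=2000\sqrt\kappa$. Throughout Algorithm 1, $m\le\bar m$ and $\gamma\ge1/(L\bar m)$. The total number of rejected trials is at most $\bar m+2\bar m\ln(L\zeta_0)$. Every cycle ends, every accepted trial has $\gamma\le T_0$, and*

$$2T_{n-1}\le T_n\le3T_{n-1},\qquad n\ge1. \tag{8}$$

**Proof.** Consider a trial with $m\ge1000\sqrt\kappa$ in which both sweeps are regular. Write $w=x^\circ+sb$ as in Lemma 5(i), and put $\Delta=\|b-\tilde a\|$. The first sweep starts within distance $s\Delta=(m+1)\gamma\Delta$ of $x^\circ$. Applying Lemma 6 to both sweeps,

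$$\|e^+\|\le\frac{121\sqrt\kappa\,(m+1)}{m^2}\,\gamma\Delta\le\frac{\gamma\Delta}8.$$

By Lemma 4, $\|a^+-b\|\le\sqrt\kappa\|e^+\|/s\le\Delta/8$. Hence $\|a^+-\tilde a\|\ge7\Delta/8$, and the trial is accepted. So $m$ is doubled only when $m<1000\sqrt\kappa$. This proves $m\le\bar m$, and (5) gives the bound on $\gamma$.

There are at most $\log_2\bar m\le\bar m$ doublings. Every other rejection lowers $\ln\zeta$ by at least $\ln(1+1/\bar m)\ge1/(2\bar m)$. By (5), there are at most $2\bar m\ln(L\zeta_0)$ of these. Since $\gamma$ is bounded below, every cycle ends.

Cycle $0$ has exactly one accepted trial, and $\gamma$ never increases. Thus every accepted trial has $\gamma\le T_0$. Step 4 then gives $2T_{n-1}\le T_n\le2T_{n-1}+T_0$, which implies (8). $\square$

Fix a cycle $n$. Give the subscript $k\ge1$ to the quantities of its $k$-th accepted trial, so that $t_k=\gamma_1+\dots+\gamma_k$ and $\alpha_k=\gamma_k/t_k$. Let

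$$\hat w_n=\frac1{T_n}\sum_k\gamma_kw_k$$

be the weighted mean of the points $w_k$ over this cycle.

**Lemma 8.** *Let $u^*\in S$ and $D=\|c_n-u^*\|$. Every accepted trial of cycle $n$ satisfies*

$$\|a_k\|\le\frac{2D}{t_k},\qquad\|e_k\|\le\frac{\zeta_0D}{t_k},\qquad\|w_k-u^*\|\le\frac32D. \tag{9}$$

*Moreover,*

$$\|u_{n+1}-u^*\|\le\big(1+\tfrac12\,2^{-n/2}\big)D, \tag{10}$$

*and, for every $h\in\mathbb H$,*

$$\|u_{n+1}-u^*\|^2\le\|c_n-u^*-h\|^2+2\langle h,\hat w_n-u^*\rangle+\tfrac32\,2^{-n/2}D^2. \tag{11}$$

**Proof.** Write $c=c_n$ and $(v_0,a_0,t_0)=(c,0,0)$. Put

$$y_k=v_k+\rho a_k,\qquad p_k=t_ka_k,\qquad d_k=p_k-p_{k-1}.$$

Multiplying (3) and the acceptance test by $t_k$, we obtain

$$t_k(y_k-c)-t_{k-1}(y_{k-1}-c)=t_ke_k-(\zeta_k-\rho)d_k-\gamma_kp_k,\qquad t_k\|e_k\|\le\frac{\gamma_k}4\|d_k\|. \tag{12}$$

Take the inner product of this equation with $d_k$. On the left, direct expansion gives

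$$t_kt_{k-1}\langle a_k-a_{k-1},y_k-y_{k-1}\rangle+\gamma_k\big(\langle p_k,y_k-c\rangle-\langle p_{k-1},y_{k-1}-c\rangle\big).$$

The first term vanishes for $k=1$ and is nonnegative for $k\ge2$ by (b2). Since $\zeta_k\ge\rho$, the right side is at most

$$\frac{\gamma_k}4\|d_k\|^2-\gamma_k\langle p_k,d_k\rangle=-\frac{\gamma_k}2\big(\|p_k\|^2-\|p_{k-1}\|^2\big)-\frac{\gamma_k}4\|d_k\|^2.$$

Dividing by $\gamma_k$ and summing,

$$\frac12\|p_k\|^2+\langle p_k,y_k-c\rangle+\frac14\sum_{j\le k}\|d_j\|^2\le0.$$

Condition (b2) and $0\in M(u^*)$ give $\langle a_k,y_k-u^*\rangle\ge0$. We may therefore replace $y_k$ by $u^*$, which yields

$$\|p_k-(c-u^*)\|^2+\frac12\sum_{j\le k}\|d_j\|^2\le D^2. \tag{13}$$

Together with (12), this proves the first two bounds in (9). By the Cauchy–Schwarz inequality and $\gamma_j\le\min\{t_k,T_0\}$, it also gives

$$\sum_{j\le k}t_j\|e_j\|\le\frac{\sqrt2}4D\Big(\sum_{j\le k}\gamma_j^2\Big)^{1/2}\le\frac12Dt_k\min\big\{1,\sqrt{T_0/t_k}\big\}. \tag{14}$$

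We turn to the distance estimates. For $k\ge1$, put $z_k=v_k+\zeta_ka_k$ and $z'_{k-1}=v_{k-1}+\zeta_ka_{k-1}$, and let $z_0=c$. Then

$$w_k=\alpha_kc+(1-\alpha_k)z'_{k-1}. \tag{15}$$

Since $\langle a_k,y_k-u^*\rangle\ge0$, the function $r\mapsto\|v_k+ra_k-u^*\|$ is nondecreasing on $[\rho,\infty)$. The stepsizes do not increase, so this fact and (3) imply

$$\|z'_{k-1}-u^*\|\le\|z_{k-1}-u^*\|,\qquad\|z_k-u^*\|\le\|w_k-u^*\|+\|e_k\|. \tag{16}$$

It follows that

$$t_k\|z_k-u^*\|\le\gamma_kD+t_{k-1}\|z_{k-1}-u^*\|+t_k\|e_k\|.$$

Summing and using (14), we get $\|z_k-u^*\|\le\frac32D$. The third bound in (9) then follows from (15) and (16). At the last trial of the cycle, $z_k=u_{n+1}$ and $t_k=T_n\ge2^nT_0$, so the same sum gives (10).

Finally, (16) and $\|z_k-u^*\|\le\frac32D$ imply $\|z_k-u^*\|^2\le\|w_k-u^*\|^2+3D\|e_k\|$. By (15), (16) and Lemma 1(i),(ii),

$$\|w_k-u^*\|^2\le\alpha_k\|c-u^*-h\|^2+(1-\alpha_k)\|z_{k-1}-u^*\|^2+2\alpha_k\langle h,w_k-u^*\rangle.$$

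Combine these two inequalities, multiply by $t_k$ and sum over the cycle. Dividing by $T_n$ and applying (14) gives (11). $\square$

**Theorem 1.** *Assume* (b1)–(b3) *and $\zeta_0\ge1/L$. Let $f$ have contraction constant $\lambda\in[0,1)$, let $u^*$ be the unique point with $u^*=P_S(f(u^*))$, and put*

$$R=\max\Big\{\|u_0-u^*\|,\ \frac{\|f(u^*)-u^*\|}{1-\lambda}\Big\}.$$

*Then Algorithm 1 has the following properties.*

(i) *The sequences $\{u_n\}$ and $\{\bar v_n\}\subset\mathcal C$ converge strongly to $u^*$.*

(ii) *For every $\varepsilon>0$ there is $n_\varepsilon$ such that $\operatorname{res}(\bar v_n)\le\varepsilon$ for all $n\ge n_\varepsilon$. Computing $\bar v_{n_\varepsilon}$ takes at most*

$$\frac{K}{1-\rho L}\Big(1+\frac{LR}\varepsilon+\ln(L\zeta_0)\Big) \tag{17}$$

*evaluations of $F$ and at most as many projections onto $\mathcal C$. The count includes rejected trials, and $K$ is an absolute constant.*

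**Proof.** By Lemma 5(ii), $P_S\circ f$ is a well-defined contraction, so $u^*$ exists and is unique. With $g=f(u^*)-u^*$, we have

$$\langle g,y-u^*\rangle\le0,\quad\forall y\in S. \tag{18}$$

The definition of $c_n$ gives

$$\|c_n-u^*-\beta_ng\|\le(1-(1-\lambda)\beta_n)\|u_n-u^*\|. \tag{19}$$

**Claim 1:** $\|u_n-u^*\|\le6R$ and $\|c_n-u^*\|\le6R$ for all $n$.

By (19) and $\|g\|\le(1-\lambda)R$, we have $\|c_n-u^*\|\le\max\{\|u_n-u^*\|,R\}$. The claim follows by induction from (10), because

$$\prod_{n\ge0}\big(1+\tfrac12\,2^{-n/2}\big)\le\exp\Big(\frac1{2-\sqrt2}\Big)<6.$$

**Claim 2:** $\limsup_{n\to\infty}\langle g,\hat w_n-u^*\rangle\le0$.

Fix $\delta>0$. We show that there is $t^*$ such that every accepted trial with $t_k\ge t^*$, in any cycle, satisfies $\langle g,w_k-u^*\rangle\le\delta$.

Otherwise there is a sequence of accepted trials that violate this inequality and whose values $t_k$ tend to infinity. Along it, (9) and Claim 1 show that $w_k$ is bounded, $a_k\to0$ and $e_k\to0$. By (3) and $s_k\le2\zeta_0$, also $w_k-v_k\to0$. Lemma 5(ii) places every weak cluster point of these $w_k$ in $S$, which contradicts (18).

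In each cycle, the trials with $t_k<t^*$ have $\sum\gamma_k\le t^*$. Hence, by (9),

$$\langle g,\hat w_n-u^*\rangle\le\delta+9R\|g\|\,t^*/T_n.$$

Since $T_n\to\infty$ and $\delta$ is arbitrary, the claim follows.

**Claim 3:** Statement (i) holds.

Use (11) with $h=\beta_ng$. By (19) and Claim 1,

$$\|u_{n+1}-u^*\|^2\le(1-(1-\lambda)\beta_n)\|u_n-u^*\|^2+2\beta_n\langle g,\hat w_n-u^*\rangle+54R^2\,2^{-n/2}.$$

Claim 2 and Lemma 3 give $u_n\to u^*$. By (9), $\|u_{n+1}-\bar v_{n+1}\|\le12\zeta_0R/T_n\to0$. Thus $\bar v_n\to u^*$ as well.

**Claim 4:** Statement (ii) holds.

By (3), (9) and Claim 1, $\operatorname{res}(\bar v_{n+1})\le12R/T_n$. Let $l$ be the first index with $T_l\ge12R/\varepsilon$, and take $n_\varepsilon=l+1$.

If $l=0$, only one trial is accepted before $\bar v_{n_\varepsilon}$ is obtained. If $l\ge1$, then (8) gives

$$T_0+\dots+T_l\le2T_l\le6T_{l-1}\le72R/\varepsilon.$$

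By Lemma 7, at most $72\bar mLR/\varepsilon$ trials are then accepted. One trial uses at most $2m+4\le6\bar m$ evaluations and at most as many projections. Including the rejected trials, each count is at most

$$6\bar m\Big(1+\frac{72\bar mLR}\varepsilon+\bar m+2\bar m\ln(L\zeta_0)\Big)\le432\,\bar m^2\Big(1+\frac{LR}\varepsilon+\ln(L\zeta_0)\Big).$$

Since $\bar m^2$ is an absolute multiple of $\kappa$, this proves (17). $\square$

**Corollary 1.** *Let $F$ be monotone and $L$-Lipschitz on $\mathcal C$, with $S\ne\emptyset$. For every $\zeta_0>0$, both conclusions of Theorem 1 hold with $\rho=0$ and with $L$ replaced by $\max\{L,1/\zeta_0\}$.*

**Proof.** Condition (b2) holds with $\rho=0$, so enlarging $L$ preserves (b3). $\square$

Thus Theorem 1 covers every problem, contraction and sequence $\{\beta_n\}$ allowed in [8], and it gives the same limit. The value of $K$ produced by the proof is large, and we have not tried to reduce it.

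## 4. Lower Bound and Illustrations

In this section $\mathcal C=\mathbb H$, so that $\operatorname{res}(x)=\|F(x)\|$. A *deterministic method with $N$ evaluations* chooses query points $y_0,\dots,y_{N-1}$ and an output $y_N$. Each $y_j$ may be any function of $F(y_0),\dots,F(y_{j-1})$ and of $u_0,L,\rho,R,N$.

We first bound polynomials on the set of admissible eigenvalues for $L=1$.

**Lemma 9.** *Let $\rho\in[0,1)$, $\kappa=(1-\rho)^{-1}$ and*

$$\Lambda=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z+\rho|z|^2\ge0\}.$$

*Every polynomial $Q$ of degree at most $d$ with $Q'(0)=1$ satisfies $\max_\Lambda|Q|\ge\frac1{22}\min\{1,\kappa/d\}$.*

**Proof.** Write $\rho=\cos\vartheta$ with $\vartheta\in(0,\pi/2]$, and set

$$\xi(z)=\frac{1+\mathrm e^{i\vartheta}z}{1+\mathrm e^{-i\vartheta}z}.$$

A calculation gives

$$\operatorname{Im}\xi=\frac{2\sin\vartheta\,(\operatorname{Re}z+\rho|z|^2)}{|1+\mathrm e^{-i\vartheta}z|^2},\qquad\operatorname{Im}(\mathrm e^{-i\vartheta}\xi)=\frac{\sin\vartheta\,(|z|^2-1)}{|1+\mathrm e^{-i\vartheta}z|^2}.$$

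Hence $\xi$ maps the complement $\Omega$ of $\Lambda$ in the Riemann sphere onto the sector $\vartheta<\arg\xi<2\pi$.

Let $\nu=\pi/(2\pi-\vartheta)\le2/3$. Then $\chi=(\mathrm e^{-i\vartheta}\xi)^\nu$ maps $\Omega$ onto the upper half-plane and sends $\infty$ to $\chi_\infty=\mathrm e^{i\nu\vartheta}$. So

$$\Psi=\frac{\chi-\overline{\chi_\infty}}{\chi-\chi_\infty}$$

maps $\Omega$ conformally onto the exterior of the unit disk and fixes $\infty$. The maximum principle for $Q/\Psi^d$ gives the Bernstein–Walsh inequality

$$|Q(z)|\le|\Psi(z)|^d\max_\Lambda|Q|,\qquad z\in\Omega\setminus\{\infty\}. \tag{20}$$

Let $z\in\Omega$ with $|z|\le1/8$. Then $\xi(z)=\mathrm e^h$, where

$$h=\int_{-\vartheta}^{\vartheta}\frac{i\mathrm e^{it}z}{1+\mathrm e^{it}z}\,dt,\qquad|h|\le\frac{16}7\vartheta|z|<\vartheta.$$

Since $z\notin\Lambda$, we must have $\operatorname{Im}h<0$, and therefore $\chi=-\mathrm e^{\nu h}$. As $|\nu h|\le0.3$,

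$$|\chi+1|\le1.2\,|\nu h|\le2\vartheta|z|<0.4.$$

Also $|1+\chi_\infty|\ge\sqrt3$, so $|\chi-\chi_\infty|\ge1$. Using $\vartheta^2\le\frac{\pi^2}4(1-\cos\vartheta)\le3/\kappa$, we obtain

$$|\Psi(z)|^2=1+\frac{4\operatorname{Im}\chi\,\operatorname{Im}\chi_\infty}{|\chi-\chi_\infty|^2}\le1+\frac{16}3\vartheta^2|z|\le\exp(16|z|/\kappa).$$

Take $r=\frac18\min\{1,\kappa/d\}$. By (20), $|Q|\le\mathrm e\max_\Lambda|Q|$ on the circle $|z|=r$; at points of $\Lambda$ this is trivial. Cauchy's estimate gives $1=|Q'(0)|\le(\mathrm e/r)\max_\Lambda|Q|$. The result follows because $8\mathrm e<22$. $\square$

**Theorem 2.** *Let $\mathbb H$ be infinite-dimensional, $u_0\in\mathbb H$, $L,R>0$ and $\rho\ge0$. Put $\kappa=(1-\rho L)^{-1}$ if $\rho L<1$, and $\kappa=\infty$ otherwise. For every deterministic method with $N$ evaluations, there is an affine, $L$-Lipschitz, $\rho$-cohypomonotone operator $F$ with a zero within distance $R$ of $u_0$ such that*

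$$\|F(y_N)\|\ge\frac{LR}{22}\min\Big\{1,\frac\kappa{N+1}\Big\}. \tag{21}$$

**Proof.** By translation and scaling, we may assume $u_0=0$ and $L=R=1$. If $\rho\ge1$, replace it by the smaller value $N/(N+1)$, for which $\kappa=N+1$. So assume $\rho<1$, and let $\mu$ denote the right side of (21).

**Claim 1:** There is a finite-dimensional problem with residual at least $\mu$ on its $N$-th Krylov space.

Let $\mathcal Q$ be the affine space of real polynomials of degree at most $N+1$ with $Q(0)=0$ and $Q'(0)=1$. The coercive convex function $Q\mapsto\max_\Lambda|Q|^2$ has a minimizer $Q_*$ on $\mathcal Q$. By Lemma 9, its minimum is at least $\mu^2$.

The subdifferential at $Q_*$ is the convex hull of the gradients of the functions $Q\mapsto|Q(z)|^2$, taken over the points $z\in\Lambda$ where $|Q_*|$ is maximal. It contains zero. Hence there are such points $z_1,\dots,z_k$ and weights $\omega_j\ge0$ with sum one such that $Q_*$ also minimizes $\sum_j\omega_j|Q(z_j)|^2$ on $\mathcal Q$. Thus

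$$\sum_j\omega_j|Q(z_j)|^2\ge\mu^2,\quad\forall Q\in\mathcal Q. \tag{22}$$

Regard $E=\mathbb C^k$ as a real Hilbert space. Put $A=\operatorname{diag}(z_1,\dots,z_k)$, $x^*=(\sqrt{\omega_j})_j$ and $b=Ax^*$. Then $\|x^*\|=1$, $\|A\|\le1$ and $\langle Ax,x\rangle\ge-\rho\|Ax\|^2$ for all $x\in E$.

Let $E_0=\{0\}$, and let $E_j$ be the real span of $b,Ab,\dots,A^{j-1}b$. For $x\in E_N$ we have $b-Ax=Q(A)x^*$ with $Q\in\mathcal Q$. By (22), $\|Ax-b\|\ge\mu$.

**Claim 2:** This problem can be embedded in $\mathbb H$ so that the method is confined to the Krylov spaces.

For any linear isometry $U:E\to\mathbb H$, the operator

$$F(y)=U(AU^*y-b)$$

is $1$-Lipschitz and $\rho$-cohypomonotone, and it vanishes at the unit vector $Ux^*$. We construct $U$ while the method runs.

Suppose that $j<N$, that $U$ has been defined on $E_j$, and that the method queries $y_j$. Extend $U$ isometrically to $E_{j+1}$ so that $U(E_{j+1}\cap E_j^\perp)$ is orthogonal to $y_0,\dots,y_j$. This is possible because $\mathbb H$ is infinite-dimensional. Put $x_j=(U|_{E_j})^*y_j\in E_j$ and answer with $U(Ax_j-b)$. This vector is defined because $Ax_j-b\in E_{j+1}$.

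Once $y_N$ is output, extend $U$ to $E$ so that $U(E_N^\perp)$ is orthogonal to $y_0,\dots,y_N$. For the final $U$, each $y_j$ is orthogonal to $U(E_j^\perp)$, so $U^*y_j\in E_j$. Hence all the answers agree with $F$. By Claim 1,

$$\|F(y_N)\|=\|AU^*y_N-b\|\ge\mu.\qquad\square$$

**Remark 2.** *For $\rho L<1$ and $\varepsilon\le LR/44$, Theorem 2 shows that at least $\kappa LR/(44\varepsilon)$ evaluations are necessary. For $f\equiv u_0$, the radius in Theorem 1 is $\operatorname{dist}(u_0,S)$. In that case (17) is optimal jointly in $\rho$, $L$, $R$ and $\varepsilon$, up to an absolute factor and the additive term $\kappa\ln(L\zeta_0)$, which vanishes for $\zeta_0=1/L$. For $\rho L\ge1$, no number of evaluations guarantees a residual below $LR/22$.*

The following two examples are exact calculations. We report no numerical experiments.

**Example 1.** Let $\mathcal C=\mathbb H=\mathbb C\cong\mathbb R^2$ and $F(u)=\omega u$, where $|\omega|=1$ and $\operatorname{Re}\omega=-\rho$ with $\rho\in[1/2,1)$. Conditions (b1)–(b3) hold with $L=1$ and $S=\{0\}$. Algorithm 1, initialized as in Remark 1, therefore converges to $0$.

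In scheme (2) we have $\mathbb H_n=\mathbb H$ and $z_n=(1-\zeta_n\omega+\zeta_n^2\omega^2)u_n$. For every $\zeta>0$,

$$|1-\zeta\omega+\zeta^2\omega^2|^2=1+2\rho\zeta(1+\zeta^2)+(4\rho^2-1)\zeta^2+\zeta^4\ge1+\zeta.$$

The stepsizes of [8] are bounded away from zero for every Lipschitz operator, and $\beta_n\in(0,1)$ tends to zero. So with $f\equiv0$ and $u_0\ne0$, scheme (2) gives $|u_n|\to\infty$.

**Example 2.** Let $\mathcal C=\mathbb H=\ell^2(\mathbb Z)$ with its standard basis $\{\delta_j\}$. Let $V\delta_j=\delta_{j+1}$ and $F(u)=Vu-\delta_0$. Since $V$ is an isometry, $F$ is $1$-Lipschitz and $1$-cohypomonotone. Its only zero is $\delta_{-1}$.

Take $u_0=0$ and $f(u)=u/2$. The closed span of $\{\delta_j:j\ge0\}$ is invariant under $F$ and $f$, so it contains every point generated by Algorithm 1 or by (2). All these points are at distance at least $1$ from the solution. Thus the strong convergence in Theorem 1 also fails at $\rho L=1$.
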